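# The Price of Saturation in Structured Bipolar Argumentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The correspondence results of Müller, Vesic and Yun for structured bipolar argumentation frameworks assume *saturation*: enough contested sentences $s$ must come with the minimal argument "$s$, therefore $s$". This paper determines what it costs to meet that assumption. We require a saturated framework to represent every weakly coherent extension of a given framework, and to preserve which pairs of extensions can be reconciled. Under this requirement, the least number of minimal arguments is the vertex cover number of a graph associated with the given framework. For strong saturation, it is the number of vertices of that graph. For frameworks with $n$ sentences, the worst case is $(1+o(1))\binom{n}{\lfloor n/2\rfloor}$. It is $\Theta(3^{n/2}/\sqrt n)$ for frameworks without undercuts, and also for passing from saturation to strong saturation. Frameworks with only $O(n)$ arguments already force $(2-\varepsilon)^n$ and $(\sqrt3-\varepsilon)^n$ minimal arguments, respectively. The lower bounds are unconditional and allow arbitrary new arguments and sentences. Under strong coherence, in contrast, strong saturation can be achieved in polynomial time.

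*Keywords:* Structured Argumentation; Bipolar Argumentation; Doubt; Normal Forms; Succinctness

## 1 Introduction

A participant in a debate can be described by the arguments they endorse or by the sentences they believe. The structured bipolar argumentation frameworks (SBAFs) of Müller, Vesic and Yun [10] have semantics of both kinds, and they let an agent reject a defended argument out of doubt. The central results of [10] connect the two descriptions. Acceptable sets of arguments and of sentences translate into each other [10, Props. 6 and 7], and maximising accepted sentences agrees with preferred semantics [10, Props. 10 and 11].

All of these results assume that the framework is *saturated*, and the last one assumes that it is *strongly saturated*. Saturation only asks for some arguments of the form "$s$, therefore $s$", so it looks like bookkeeping. One may therefore hope to extend the results to all SBAFs, by first replacing a framework with a saturated one that describes the same debate. Simply adding the missing arguments does not achieve this.

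**Example 1.** Exactly two of four panels come from a lost altarpiece. Let sentence $i$ say that panel $i$ is one of them. For all $j\ne k$, some expert sees matching features and argues "$j$, therefore $k$". A claim for any third panel undercuts this inference, since there is room for only two.

There are six non-empty weakly coherent extensions, one for each pair of panels, and no two of them can be reconciled. Saturation asks for the four arguments "$i$, therefore $i$". If we add them, nothing attacks them, and they attack all twelve original arguments. None of the original arguments can be defended any more, and all disagreement disappears.

We allow the debate to be rebuilt from scratch, with any new sentences and arguments. We ask only that every original extension is represented, and that disagreements between extensions are neither lost nor created. This is always possible, and we give an exact formula for the number of minimal arguments needed. We then determine its worst-case value for frameworks with at most $n$ sentences:

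| Given framework | Saturated replacement | Strongly saturated replacement |
|---|---|---|
| arbitrary | $(1+o(1))\binom{n}{\lfloor n/2\rfloor}$ | $(1+o(1))\binom{n}{\lfloor n/2\rfloor}$ |
| undercut-free | $\Theta(3^{n/2}/\sqrt n)$ | $\Theta(3^{n/2}/\sqrt n)$ |
| saturated | at most $n$ | $\Theta(3^{n/2}/\sqrt n)$ |

The frameworks we use to attain these bounds have exponentially many arguments. However, frameworks with $O(n)$ arguments come arbitrarily close to the bases $2$ and $\sqrt3$. Thus, under weak coherence, neither form of saturation is a polynomial-size normal form that preserves disagreement. Under strong coherence, both are.

Section 2 recalls SBAFs. Section 3 defines the price of saturation and computes it. Section 4 treats complete semantics and strong coherence, and Section 5 discusses related work. All proofs are in Appendix A.

## 2 Preliminaries

We use the standard notions of abstract argumentation [4]. A set of arguments *defends* $a$ if it attacks every attacker of $a$. It is *admissible* if it is conflict-free and defends its members. It is *complete* if, in addition, it contains every argument it defends. Every admissible set $X$ is contained in a least complete extension, which we denote by $X^*$.

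The next three definitions are from [10].

**Definition 1 (SBAF).** A language is a set of sentences with a symmetric incompatibility relation $\perp$ and a partial function that assigns sentences to arguments as their names. An *argument* $a=\langle Prem(a),Conc(a)\rangle$ has a finite non-empty set of premises and one conclusion. We put $Sent(a)=Prem(a)\cup\{Conc(a)\}$ and extend $Sent$ and $Conc$ to sets of arguments.

A sentence *undercuts* $a$ if it is incompatible with the name of $a$. The *minimal argument* for $s$ is $m_s=\langle\{s\},s\rangle$, and no sentence undercuts it.

An *SBAF* $\mathcal S$ is given by a finite set $A$ of arguments. Argument $a$ *attacks* $b$ if $Conc(a)$ undercuts $b$ or is incompatible with a member of $Sent(b)$. A set $E$ *supports* $a$ if $Prem(a)\subseteq Sent(E)$.

By the sentences of $\mathcal S$ we mean those in $Sent(A)$. We call $\mathcal S$ *undercut-free* if none of them undercuts an argument in $A$. In our constructions, names are fresh sentences that occur in no argument. We may therefore freely prescribe which sentences undercut a non-minimal argument. All incompatibilities and undercuts that we do not list are absent.

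**Definition 2 (Saturation).** An SBAF is *saturated* if the following hold.

- **(S1)** For all $s,t\in Sent(A)$ with $s\perp t$, at least one of $m_s,m_t$ is in $A$.
- **(S2)** If $u\in Sent(A)$ undercuts an argument in $A$, then $m_u\in A$.

It is *strongly saturated* if, moreover, both $m_s$ and $m_t$ are in $A$ in (S1).

**Definition 3 (Coherence).** An admissible set $E$ is *strongly coherent* if it contains every argument that it supports and that no sentence in $Sent(E)$ undercuts. It is *weakly coherent* if it contains every such argument that it also defends.

The empty set and all complete extensions are weakly coherent.

## 3 The Price of Saturation

We first say when one framework represents another. We then compute the price of saturation for a single framework, and finally in the worst case.

### 3.1 Simulations

**Definition 4 (Positions and Clashes).** A *position* is a weakly coherent extension. Two positions *clash*, written $E\mathbin{\#}F$, if no position contains both.

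**Observation 1.** *Two positions $E$ and $F$ clash iff $E$ attacks $F$.*

**Definition 5 (Simulation and Price).** An SBAF $\mathcal S'$ *simulates* $\mathcal S$ if there is a surjection $h$ from the positions of $\mathcal S'$ onto those of $\mathcal S$ such that
$$E\mathbin{\#}F\iff h(E)\mathbin{\#}h(F).$$
We write $\mathrm{sat}(\mathcal S)$ for the least number of minimal arguments in a saturated SBAF that simulates $\mathcal S$. We write $\mathrm{ssat}(\mathcal S)$ for the corresponding number for strongly saturated SBAFs.

The two frameworks need not share any argument or sentence, and $h$ need not be injective, monotone or efficiently computable. Every order isomorphism between the two sets of positions, ordered by inclusion, is a simulation. A lower bound on the number of minimal arguments also bounds the number of arguments and the number of sentences of $\mathcal S'$.

### 3.2 An Exact Formula

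For a simulation, all that matters about a position is who opposes it.

**Definition 6 (Stance).** The *stance* of a position $E$ is the set $\mathrm{opp}(E)$ of positions that clash with $E$.

**Definition 7 (Domain and Critical Graph).** Let $P$ be a finite poset with least element $0$. Write $p\mathbin{\#}q$, and say that $p$ and $q$ clash, if they have no common upper bound. We call $P$ a *domain* if any two elements $p,q$ that do not clash have a join $p\vee q$, and
$$r\mathbin{\#}(p\vee q)\quad\text{implies}\quad r\mathbin{\#}p\ \text{ or }\ r\mathbin{\#}q. \tag{D}$$
A clashing pair $(p,q)$ is *critical* if no $p'<p$ clashes with $q$ and no $q'<q$ clashes with $p$. The *critical graph* $\Gamma(P)$ has the critical pairs as its edges and their members as its vertices.

Clashes persist when either element is increased. By finiteness, every clashing pair lies componentwise above a critical pair.

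**Proposition 2.** *The stances of an SBAF, ordered by inclusion, form a domain. Two positions clash iff their stances do.*

We write $\Gamma(\mathcal S)$ for the critical graph of this domain. The next result realises any domain while spending minimal arguments only on a vertex cover of its critical graph.

**Proposition 3.** *Let $P$ be a domain and $C$ a vertex cover of $\Gamma(P)$. There is a saturated, undercut-free SBAF with $O(|P|^3)$ arguments, exactly $|C|$ of them minimal, whose positions are order-isomorphic to $P$. If $C$ contains all vertices of $\Gamma(P)$, the SBAF can be chosen strongly saturated.*

Conversely, in a saturated framework, every critical pair has a member that is generated by a single minimal argument. This gives the formula.

**Proposition 4.** *For every SBAF $\mathcal S$, the number $\mathrm{sat}(\mathcal S)$ is the minimum size of a vertex cover of $\Gamma(\mathcal S)$, and $\mathrm{ssat}(\mathcal S)$ is the number of vertices of $\Gamma(\mathcal S)$.*

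**Example 2.** The critical graph of Example 1 is the complete graph on six vertices. Saturating this four-sentence debate therefore takes five minimal arguments, and strongly saturating it takes six. An optimal saturated replacement has pairwise incompatible sentences $s_1,\dots,s_6$ and the arguments $m_{s_1},\dots,m_{s_5}$ and $\langle\{y\},s_6\rangle$.

### 3.3 The Worst Case

Our first family generalises Example 1.

**Example 3.** Let $b\ge4$ and $r\ge1$. The framework $\mathcal U(b,r)$ has disjoint blocks $B_1,\dots,B_r$ of $b$ sentences each. For every $K\subseteq B_i$ with $|K|=\lfloor b/2\rfloor$ and every $k\in K$, it has the argument
$$a_{K,k}=\langle K\setminus\{k\},k\rangle,$$
which is undercut by the sentences in $B_i\setminus K$.

If $r\geq 2$, there is one more sentence $z$, which undercuts all arguments. There is also a *guard* $g_i=\langle B_i,z\rangle$ for each block, which is undercut by $z$ and by the sentences in $B_i$.

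A non-empty position of $\mathcal U(b,r)$ selects exactly $\lfloor b/2\rfloor$ sentences from each block, and different selections clash. With one block, this is asymptotically the worst that can happen.

**Proposition 5.** *For $n\ge4$, the SBAF $\mathcal U(n,1)$ has $n$ sentences and $\mathrm{sat}(\mathcal U(n,1))=\binom n{\lfloor n/2\rfloor}-1$. Every SBAF $\mathcal S$ with at most $n$ sentences satisfies*
$$\mathrm{sat}(\mathcal S)\le\mathrm{ssat}(\mathcal S)\le(1+o(1))\binom n{\lfloor n/2\rfloor},$$
*where the $o(1)$ term depends only on $n$.*

All attacks in Example 3 are undercuts. The next two families show that the price remains exponential without undercuts.

**Example 4.** Let $b\ge3$ and $r\ge1$, and let $\ell$ maximise $\binom b\ell2^\ell$. Take $r$ blocks, each consisting of $b$ pairs $x\perp\bar x$ of sentences, called *literals*. A *selection* from a block is a set of $\ell$ of its literals, no two from the same pair. Add sentences $d_i\perp e_i$ for $1\le i\le r$, and sentences $c\perp c'$. Put $D=\{d_1,\dots,d_r\}$. The arguments are:

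- $m_x$ for every literal $x$, and $m_{e_i}$ for every $i$;
- $\langle K,d_i\rangle$ for every selection $K$ from block $i$;
- $a=\langle D,c\rangle$ and one further argument $a'$.

In $\mathcal T(b,r)$ we take $a'=\langle D,c'\rangle$, and in $\mathcal T_{\rm sat}(b,r)$ we take $a'=m_{c'}$. Both frameworks are undercut-free, and $\mathcal T_{\rm sat}(b,r)$ is saturated.

To defend $a$, an agent must commit to a selection from every block. Each way of doing so gives a different critical pair.

**Proposition 6.** *Among SBAFs with at most $n$ sentences, each of the following maxima is $\Theta(3^{n/2}/\sqrt n)$:*

1. *the maximum of $\mathrm{sat}$, and that of $\mathrm{ssat}$, over undercut-free SBAFs;*
2. *the maximum of $\mathrm{ssat}$ over saturated SBAFs.*

*The upper bound holds for all SBAFs that satisfy (S2).*

With many small blocks, the frameworks become small while the exponents hardly change.

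**Proposition 7.** *Fix $0<\varepsilon<1$. For all sufficiently large $n$, there are SBAFs with at most $n$ sentences of each of the following kinds:*

1. *with $O_\varepsilon(n)$ arguments and $\mathrm{sat}\ge(2-\varepsilon)^n$;*
2. *undercut-free, with $O_\varepsilon(n)$ arguments and $\mathrm{sat}\ge(\sqrt3-\varepsilon)^n$;*
3. *saturated and undercut-free, with $O_\varepsilon(n)$ arguments and $\mathrm{ssat}\ge(\sqrt3-\varepsilon)^n$;*
4. *with at most $n^2$ arguments and $\mathrm{sat}\ge2^{\,n-O(n\log\log n/\log n)}$.*

## 4 Complete Semantics and Strong Coherence

### 4.1 Complete Semantics

Müller, Vesic and Yun leave open whether weak coherence fully corresponds to complete semantics [10, Section 4.1]. Our results settle one direction for saturated frameworks, up to order isomorphism. Such frameworks can reproduce complete semantics, but not succinctly.

**Proposition 8.** *The complete extensions of any finite abstract argumentation framework are order-isomorphic to the positions of a strongly saturated SBAF. For every $r\ge2$, there is an abstract framework with $13r$ arguments such that every saturated SBAF whose positions are order-isomorphic to its complete extensions has at least $6^r-1$ arguments.*

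### 4.2 Strong Coherence

Under strong coherence, support can force an argument that cannot be defended. This lets us impose arbitrary constraints on the minimal arguments, and the exponential cost disappears.

**Proposition 9.** *Given an SBAF, one can compute in polynomial time a strongly saturated SBAF whose strongly coherent extensions are order-isomorphic to those of the given one.*

In $\mathcal U(b,r)$, the strongly and the weakly coherent extensions coincide (Lemma 4). For fixed $b$, the same family of extensions thus has a polynomial-size saturated representation under strong coherence, but only exponential-size ones under weak coherence.

## 5 Related Approaches

### 5.1 Argumentation

The closest work is [10]. It introduces saturation and shows by examples that its correspondences can fail without it, but it does not consider translations into saturated frameworks. We know of no earlier bounds on the size of such translations.

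Dvořák and Woltran [6] study *faithful* translations between argumentation semantics, where deleting auxiliary arguments gives a bijection between extensions. Our lower bounds for $\mathcal U(b,r)$ also cover these translations. Indeed, the non-empty positions of $\mathcal U(b,r)$ are pairwise incomparable, so any inclusion-preserving bijection onto its positions is an order isomorphism.

Dunne et al. [5] study which families of sets are realisable as extensions. Our guards, and the proof of Proposition 9, use the familiar device of expressing constraints by self-attacking arguments, which also appears there. Strass [12] compares the succinctness of argumentation formalisms, and Elaroussi et al. [7] study extensions through lattices. Ulbricht [14] shows that $n$ arguments admit at most $3^{n/2}$ complete extensions. Proposition 6 has the same base, but counts critical stances in terms of sentences.

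In logic-based argumentation, it is known that extensions can collapse to maximal consistent sets of formulas [1, 2]. Our lower bound has a similar cause: in a saturated framework, every clash between positions is witnessed by two incompatible sentences.

### 5.2 Order Theory and Combinatorics

Our domains are the finite coherent posets familiar from event structures [11], and critical pairs are analogous to minimal conflicts between events.

The counting argument in Lemma 3 is a variant of Lubell's chain method [9]. Its binary case also follows from Kleitman's bound on union-free families [8]. The upper bound in Proposition 6 combines it with a crown decomposition [3] and a factor theorem of Tutte [13].

## 6 Conclusion

We determined how far the saturation hypothesis of [10] can be treated as a normal form. Under strong coherence, it can be met in polynomial time. Under weak coherence, it can always be met while preserving disagreement, but the number of minimal arguments needed is governed by the critical graph and can be exponential. The same holds for the step from saturation to strong saturation.

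Our lower bounds concern weakly coherent argument extensions and translations that preserve their clashes. We make no claim about translations that preserve only the maximal extensions, or only credulous acceptance. It also remains open what the exact worst case is when the number of arguments and the number of sentences are both prescribed.

## References

[1] L. Amgoud and P. Besnard. Logical limits of abstract argumentation frameworks. *Journal of Applied Non-Classical Logics*, 23(3), 2013.

[2] C. Cayrol. On the relation between argumentation and non-monotonic coherence-based entailment. In *IJCAI*, 1995.

[3] B. Chor, M. Fellows and D. Juedes. Linear kernels in linear time, or how to save $k$ colors in $O(n^2)$ steps. In *WG*, 2004.

[4] P. M. Dung. On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and $n$-person games. *Artificial Intelligence*, 77:321–357, 1995.

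[5] P. E. Dunne, W. Dvořák, T. Linsbichler and S. Woltran. Characteristics of multiple viewpoints in abstract argumentation. *Artificial Intelligence*, 228:153–178, 2015.

[6] W. Dvořák and S. Woltran. On the intertranslatability of argumentation semantics. *Journal of Artificial Intelligence Research*, 41:445–475, 2011.

[7] M. Elaroussi, L. Nourine and M. S. Radjef. Lattice point of view for argumentation framework. HAL preprint hal-03184819.

[8] D. J. Kleitman. Collections of subsets containing no two sets and their union. In *Combinatorics*, Proceedings of Symposia in Pure Mathematics 19, 1971.

[9] D. Lubell. A short proof of Sperner's lemma. *Journal of Combinatorial Theory*, 1:299, 1966.

[10] M. A. Müller, S. Vesic and B. Yun. Rejecting arguments based on doubt in structured bipolar argumentation. arXiv:2602.03286, 2026.

[11] M. Nielsen, G. Plotkin and G. Winskel. Petri nets, event structures and domains, part I. *Theoretical Computer Science*, 13:85–108, 1981.

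[12] H. Strass. Expressiveness of two-valued semantics for abstract dialectical frameworks. *Journal of Artificial Intelligence Research*, 54:193–231, 2015.

[13] W. T. Tutte. The 1-factors of oriented graphs. *Proceedings of the American Mathematical Society*, 4:922–931, 1953.

[14] M. Ulbricht. On the maximal number of complete extensions in abstract argumentation frameworks. In *KR*, pages 707–711, 2021.

## A Proofs

**Lemma 1.** *For admissible sets $X$ and $Y$, the following are equivalent: $X$ attacks $Y$; $Y$ attacks $X$; $X^*$ attacks $Y^*$. If these fail, then $X\cup Y$ is admissible and $(X\cup Y)^*\supseteq X^*\cup Y^*$.*

*Proof.* The first two statements are equivalent because both sets defend themselves, and they imply the third. If they fail, then $X\cup Y$ is admissible. The complete extension $(X\cup Y)^*$ contains $X$ and $Y$, hence also $X^*$ and $Y^*$. It is conflict-free, so the third statement fails. ∎

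Observation 1 follows, since complete extensions are positions.

For any admissible set $X$, let $\mathrm{opp}(X)$ be the set of positions that $X$ attacks. This extends Definition 6. Applying Lemma 1 to $X,F$ and to $X^*,F$, for each position $F$, gives $\mathrm{opp}(X)=\mathrm{opp}(X^*)$. So $\mathrm{opp}(X)$ is a stance.

**Proof of Proposition 2.** The least stance is $\mathrm{opp}(\emptyset)=\emptyset$. If positions $E$ and $F$ do not clash, then $\mathrm{opp}(E\cup F)=\mathrm{opp}(E)\cup\mathrm{opp}(F)$ is a stance, and it is the join of the two stances.

Suppose instead that $E\mathbin{\#}F$ and that $\mathrm{opp}(G)$ contains both stances. Then $F\in\mathrm{opp}(E)\subseteq\mathrm{opp}(G)$, so $G\in\mathrm{opp}(F)\subseteq\mathrm{opp}(G)$. This is impossible, as $G$ is conflict-free.

Thus positions clash iff their stances do. In other words, for a stance $p$ and a position $F$,
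$$p\mathbin{\#}\mathrm{opp}(F)\iff F\in p. \tag{1}$$
Since joins are unions, (1) implies (D). ∎

By Lemma 1, we also have $\mathrm{opp}(X)\mathbin{\#}\mathrm{opp}(Y)$ iff $X$ attacks $Y$, for all admissible $X$ and $Y$.

**Lemma 2.** *The following hold in every SBAF.*

1. *Let $E$ be a position and $a\in A$. If $Sent(a)\subseteq Sent(E)$ and no sentence of the SBAF undercuts $a$, then $a\in E$.*
2. *Let $X\subseteq A$ have no member that is undercut by a sentence of the SBAF. If $Sent(X)=Conc(X)$ and this set contains no $s,t$ with $s\perp t$, then $X$ is admissible.*
3. *If (S2) holds, then positions $E$ and $F$ clash iff $s\perp t$ for some $s\in Conc(E)$ and $t\in Sent(F)$.*

*Proof.* (1) Every attacker of $a$ attacks a member of $E$, so $E$ defends $a$. Since $E$ also supports $a$, weak coherence gives $a\in E$.

(2) The set $X$ is conflict-free. The conclusion of any attacker is incompatible with some $s\in Conc(X)$. By symmetry of $\perp$, a member of $X$ with conclusion $s$ attacks that attacker.

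(3) Such a pair $s,t$ gives an attack from $E$ on $F$. Conversely, let an argument of $E$ with conclusion $s$ attack $b\in F$. If $s$ is incompatible with a sentence of $b$, we are done. Otherwise $s$ undercuts $b$. Then $m_s\in A$ by (S2), and $m_s$ attacks $b$. Hence $F$ attacks $m_s$. As $m_s$ cannot be undercut, some conclusion of $F$ is incompatible with $s$. ∎

**Proof of Proposition 3.** We use the following sentences, each with a *value* in $P$:

- a sentence $\top$ of value $0$;
- a sentence $x_p$ of value $p$, for every $p\ne0$;
- a sentence $s_v$ of value $v$, for every $v\in C$.

Put $s_v\perp s_w$ whenever $v\mathbin{\#}w$. If $C$ is not the whole vertex set of $\Gamma(P)$, also put $s_v\perp x_p$ whenever $v\mathbin{\#}p$. In either case, incompatible sentences have clashing values.

Let $L_p$ be the set of sentences of value at most $p$. A *base* is either a set $\{s_v\}$, or a set $L_p\cup L_q$ where $p,q\ne0$ do not clash; we allow $p=q$. The value $\mathrm{val}(X)$ of a base $X$ is the join of the values of its members, that is, $v$ or $p\vee q$, respectively. It is never $0$. The arguments are all pairs
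$$\langle X,t\rangle\qquad\text{with $X$ a base and } t\in L_{\mathrm{val}(X)}.$$

There are $O(|P|^3)$ arguments. Bases of the second kind have at least two members, so the minimal arguments are exactly the $m_{s_v}$. Every incompatible pair contains some $s_v$, so the framework is saturated. If $C$ is the whole vertex set, both members of the pair have this form, so the framework is strongly saturated.

*Claim. If bases $X$ and $Y$ have clashing values, then $x\perp y$ for some $x\in X$ and $y\in Y$.*

By (D), we may pass to subsets and assume that each of $X$ and $Y$ has the form $\{s_v\}$ or $L_p$. The case of two singletons is immediate.

Let $X=\{s_v\}$ and $Y=L_q$. If $C$ is not the whole vertex set, then $s_v\perp x_q$. Otherwise, take a critical pair $(v_0,q_0)$ below $(v,q)$. Then $q_0\in C$ and $v\mathbin{\#}q_0$, so $s_v\perp s_{q_0}\in L_q$.

Finally, let $X=L_p$ and $Y=L_q$, and take a critical pair $(p_0,q_0)$ below $(p,q)$. One of its members is in $C$, say $p_0$. Then $s_{p_0}\in X$ and $p_0\mathbin{\#}q$, so the previous case applies. This proves the claim.

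For $p\in P$, let $E_p$ consist of all arguments $\langle X,t\rangle$ with $\mathrm{val}(X)\le p$. Then $E_0=\emptyset$. For $p\ne0$, we have $Sent(E_p)=Conc(E_p)=L_p$, so $E_p$ is admissible by Lemma 2(2). A base is contained in $L_p$ iff its value is at most $p$, so $E_p$ contains every argument it supports. Hence each $E_p$ is a position. Since $\langle L_p,x_p\rangle\in E_p$ for $p\neq0$, we have $E_p\subseteq E_q$ iff $p\le q$.

It remains to show that every non-empty position $E$ has this form. Let $\mathcal B$ be the non-empty set of bases contained in $Sent(E)$.

(i) *If $X\in\mathcal B$ and $x\in X$, then $\langle X,x\rangle\in E$.* This is Lemma 2(1).

(ii) *If $X\in\mathcal B$ and $t\in L_{\mathrm{val}(X)}$, then $\langle X,t\rangle\in E$.* The argument is supported, so it suffices to show that it is defended. Let $\langle Y,u\rangle$ attack it. Then $u$, whose value is at most $\mathrm{val}(Y)$, is incompatible with a sentence of value at most $\mathrm{val}(X)$. Hence $\mathrm{val}(X)\mathbin{\#}\mathrm{val}(Y)$. The claim gives $x\in X$ and $y\in Y$ with $x\perp y$. By (i), $\langle X,x\rangle$ is in $E$, and it attacks $\langle Y,u\rangle$.

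(iii) *The values of the members of $\mathcal B$ are closed under joins.* Let $X,Y\in\mathcal B$. Their values do not clash, since otherwise the claim and (i) would give an attack within $E$. So $L_{\mathrm{val}(X)}\cup L_{\mathrm{val}(Y)}$ is a base, and it is in $\mathcal B$ by (ii). Its value is $\mathrm{val}(X)\vee\mathrm{val}(Y)$.

By (iii), there is a greatest value $p$ among the members of $\mathcal B$. By (ii), $L_p\subseteq Sent(E)$. So $\mathcal B$ contains all bases of value at most $p$, and (ii) gives $E_p\subseteq E$. The premise set of every argument of $E$ is in $\mathcal B$, so also $E\subseteq E_p$. ∎

**Proof of Proposition 4.**

*Lower bounds.* Let $\mathcal S'$, with argument set $A'$, be saturated and simulate $\mathcal S$ via $h$. For every position $E$ of $\mathcal S'$, we have $\mathrm{opp}(E)=h^{-1}(\mathrm{opp}(h(E)))$. As $h$ is surjective, $p\mapsto h^{-1}(p)$ is an order isomorphism between the two domains of stances. The critical graphs are therefore isomorphic, and we may work in $\mathcal S'$.

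If a minimal argument $m$ belongs to some position, then $\{m\}$ is admissible by Lemma 2(2). In that case, we say that $m$ *marks* the stance $\mathrm{opp}(\{m\})$.

Let $(p,q)$ be a critical pair, with $p=\mathrm{opp}(E)$ and $q=\mathrm{opp}(F)$ for positions $E$ and $F$. By Lemma 2(3), there are $s\in Sent(E)$ and $t\in Sent(F)$ with $s\perp t$.

Suppose that $m_s\in A'$. Then $m_s\in E$ by Lemma 2(1), so $\mathrm{opp}(\{m_s\})\subseteq p$. Moreover, $m_s$ attacks $F$, so $\mathrm{opp}(\{m_s\})$ clashes with $q$. Criticality gives $\mathrm{opp}(\{m_s\})=p$, that is, $m_s$ marks $p$. In the same way, if $m_t\in A'$, then $m_t$ marks $q$.

By (S1), the marked vertices form a vertex cover. Under strong saturation, all vertices are marked. Each minimal argument marks at most one stance, so both lower bounds follow.

*Upper bounds.* Apply Proposition 3 to the domain of stances of $\mathcal S$, taking for $C$ a minimum vertex cover or the whole vertex set, respectively. For each of the $|A|$ arguments of $\mathcal S$, add an argument $\langle\{y\},z\rangle$ with two fresh sentences. These arguments are not minimal and take part in no attack, and each is supported only by sets that contain it.

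The positions are now the sets $E_p\cup Z$, where $Z$ is any set of new arguments. Two of them, $E_p\cup Z$ and $E_q\cup Z'$, clash iff $p\mathbin{\#}q$. For each $p$, map the $2^{|A|}$ positions $E_p\cup Z$ onto the positions of $\mathcal S$ with stance $p$. By Proposition 2, this is a simulation. ∎

For integers $q\geq 1$ and $k\ge0$, put $W_q(k)=\max_\ell\binom k\ell q^\ell$. Then $W_1(k)=\binom k{\lfloor k/2\rfloor}$ and $W_q(k)\ge(q+1)^k/(k+1)$. Stirling's formula gives $W_2(k)=\Theta(3^k/\sqrt{k+1})$.

**Lemma 3.** *Fix $q\ge1$. Let $V$ be a set of vertices of $\Gamma(\mathcal S)$. Let $O$ and $O_{j,i}$, for $1\le j\le k$ and $1\le i\le q$, be sets of positions. Suppose that every $p\in V$ is the union of $O$ and of at most one of the sets $O_{j,1},\dots,O_{j,q}$ for each $j$. Then $|V|\le(1+o(1))W_q(k)$, where the $o(1)$ term depends only on $q$ and $k$ and tends to zero as $k\to\infty$.*

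*Proof.* For each $p\in V$, fix such a representation. Record it as a word $u(p)\in\{0,\dots,q\}^k$, with $0$ at coordinate $j$ if no set $O_{j,i}$ is used. Distinct vertices have distinct words. The *weight* of a word is its number of non-zero entries. A *restriction* of a word is obtained by replacing at least one non-zero entry with $0$.

We first show that every non-zero word $u(p)$ has a *pivot*. By this we mean a non-zero coordinate at which every restriction of the form $u(p')$, with $p'\in V$, is zero.

Choose a position $F$ such that $(p,\mathrm{opp}(F))$ is critical. By (1), $F$ lies in $p$ but in no stance properly contained in $p$. If $u(p')$ is a restriction of $u(p)$, then $p'\subsetneq p$, and so $F\notin p'$. If $F\in O$, there is thus no such $p'$, and any non-zero coordinate is a pivot. Otherwise $F\in O_{j,u(p)_j}$ for some non-zero coordinate $j$, and this $j$ is a pivot. Fix one pivot for each non-zero word.

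Let $k$ be large, and put
$$t=\Big\lceil\frac{qk}{q+1}-k^{2/3}\Big\rceil,\qquad t'=\frac{qk}{q+1}+k^{2/3}.$$
Choose independently a uniformly random word $\omega\in\{1,\dots,q\}^k$ and a uniformly random ordering of the coordinates. Let $\omega_\ell$ agree with $\omega$ on the first $\ell$ coordinates of the ordering and be zero elsewhere.

For a word $u(p)$ of weight $\ell\in[t,t']$, consider the event that $\omega_\ell=u(p)$ and that the pivot of $u(p)$ is among the first $t$ coordinates. Its probability is
$$\frac t\ell\cdot\frac1{\binom k\ell q^\ell}\ \ge\ \frac t{t'\,W_q(k)}.$$
These events are pairwise disjoint. This is clear for two words of the same weight. If the events for two words of different weights both occurred, the lighter word would be a restriction of the heavier one that is non-zero at its pivot.

Hence at most $(t'/t)W_q(k)=(1+o(1))W_q(k)$ of our words have weight in $[t,t']$. By Hoeffding's inequality, the number of all words with weight outside this interval is at most $2(q+1)^k\exp(-2k^{1/3})$, which is $o(W_q(k))$. ∎

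**Lemma 4.** *In $\mathcal U(b,r)$, the admissible, complete, weakly coherent and strongly coherent extensions coincide. They are $\emptyset$ and $W_1(b)^r$ pairwise clashing sets. Consequently, $\mathrm{sat}(\mathcal U(b,r))=W_1(b)^r-1$.*

*Proof.* Let $E$ be a non-empty admissible set. The guards attack themselves, so $E$ contains some $a_{K,k}$, with $K\subseteq B_i$ say, and $z\notin Conc(E)$. Conflict-freeness gives $Conc(E)\cap B_i\subseteq K$.

Take any $j\in K$ and $l\in B_i\setminus K$, and put $K'=(K\setminus\{j\})\cup\{l\}$. The argument $a_{K',l}$ attacks $a_{K,k}$, so some conclusion of $E$ lies in $B_i\setminus K'$. The only member of $K$ in that set is $j$. Hence $Conc(E)\cap B_i=K$.

This reasoning applies to every argument of $E$ from block $i$, so all of them have the same set $K$. They are therefore exactly the arguments $a_{K,j}$ with $j\in K$. If $r\ge2$, every guard attacks $E$, so $E$ has a conclusion in every block. Thus
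$$E=\{a_{K_i,j}: 1\le i\le r,\ j\in K_i\}$$
for some sets $K_i\subseteq B_i$ of size $\lfloor b/2\rfloor$.

Conversely, each set of this form is conflict-free, and its conclusions undercut every argument outside it. It is therefore complete and strongly coherent, and any two such sets clash. The empty set is strongly coherent. It is also complete, because every argument is attacked.

The stance of a non-empty position consists of all other non-empty positions. These stances are pairwise incomparable, and only $\emptyset$ lies below them. So the critical graph is the complete graph on $W_1(b)^r$ vertices, and Proposition 4 applies. ∎

**Proof of Proposition 5.** The first statement is Lemma 4 with $r=1$.

For the second, let $O_{s,1}$, for each sentence $s$ of $\mathcal S$, be the set of positions containing an argument that is undercut by $s$ or has a sentence incompatible with $s$. For every position $E$,
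$$\mathrm{opp}(E)=\bigcup_{s\in Conc(E)}O_{s,1}.$$
Apply Lemma 3 with $q=1$, $k=n$ and $O=\emptyset$, padding with empty sets if there are fewer than $n$ sentences. Proposition 4 gives the result. ∎

**Lemma 5.** *We have $\mathrm{sat}(\mathcal T(b,r))\ge W_2(b)^r$ and $\mathrm{ssat}(\mathcal T_{\rm sat}(b,r))\ge W_2(b)^r$. Both frameworks have $r(2b+2)+2$ sentences and $r(2b+1+W_2(b))+2$ arguments.*

*Proof.* Each block has $W_2(b)$ selections, which gives the counts.

For every literal $x$, the set $\{m_{\bar x}\}$ is admissible, where $\bar x$ is the other member of its pair. For a stance $p$, let $\mathrm{Lit}(p)$ be the set of literals $x$ such that $p\mathbin{\#}\mathrm{opp}(\{m_{\bar x}\})$. The map $\mathrm{Lit}$ is monotone. For admissible $X$, the set $\mathrm{Lit}(\mathrm{opp}(X))$ consists exactly of the literals in $Sent(X)$.

Let $\kappa=(K_1,\dots,K_r)$ consist of one selection from each block. Put
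$$X_\kappa=\{\langle K_i,d_i\rangle:1\le i\le r\}\cup\{m_x:x\in K_1\cup\dots\cup K_r\}.$$
By Lemma 2(2), the sets $X_\kappa\cup\{a\}$ and $X_\kappa\cup\{a'\}$ are admissible. They attack each other, so their stances $p_\kappa$ and $q_\kappa$ clash. Choose a critical pair $(p,q)$ with $p\subseteq p_\kappa$ and $q\subseteq q_\kappa$, and a position $G$ with stance $p$.

The stance $p$ clashes with $q_\kappa$ but not with $p_\kappa$. So $G$ attacks $X_\kappa\cup\{a'\}$ but does not attack $X_\kappa\cup\{a\}$. The only sentence of the first set that is missing from the second is $c'$. Hence $c\in Conc(G)$, that is, $a\in G$.

Each $m_{e_i}$ attacks $a$, so $G$ contains an argument with conclusion $d_i$. Thus $\mathrm{Lit}(p)$ contains a selection from every block. On the other hand, $\mathrm{Lit}(p)\subseteq\mathrm{Lit}(p_\kappa)=K_1\cup\dots\cup K_r$. All selections have the same size, so
$$\mathrm{Lit}(p)=K_1\cup\dots\cup K_r.$$

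Therefore $p$ determines $\kappa$, and the critical graph has at least $W_2(b)^r$ vertices. In $\mathcal T(b,r)$, the roles of $a$ and $a'$ are symmetric, so also $\mathrm{Lit}(q)=K_1\cup\dots\cup K_r$. There, the critical pairs chosen for different $\kappa$ are disjoint and form a matching of size $W_2(b)^r$. Both bounds now follow from Proposition 4. ∎

**Proof of Proposition 6.** The lower bounds follow from Lemma 5 with $r=1$ and $b=\lfloor(n-4)/2\rfloor$.

For the upper bound, let $\mathcal S$ satisfy (S2), as all saturated and all undercut-free SBAFs do. Let $G$ be the graph on its sentences in which distinct incompatible sentences are adjacent. Write $N(Z)$ for the set of neighbours of members of $Z$. Write $\mathrm{Pos}(Z)$ for the set of positions that have a sentence in $Z$. Both operations commute with unions.

Let $E$ be a position and $S=Conc(E)$. Since $E$ is conflict-free, $S$ is independent in $G$ and contains no self-incompatible sentence. By Lemma 2(3),
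$$\mathrm{opp}(E)=\mathrm{Pos}(N(S)). \tag{2}$$

*Decomposing $G$.* Let $I$ be an inclusion-maximal independent set among those with $|N(I)|\le|I|$. The empty set has this property, so $I$ exists. Put $H=N(I)$, and let $R$ consist of the vertices outside $I\cup H$.

If $J\subseteq R$ is non-empty and independent, then $I\cup J$ is independent and has neighbourhood $H\cup(N(J)\cap R)$. Maximality of $I$ therefore gives $|N(J)\cap R|>|J|$.

We use the following theorem of Tutte [13]: if every independent set $J$ of a graph has at least $|J|$ neighbours, then the graph has a spanning subgraph whose components are single edges and odd cycles. Apply it to $G[R]$, and cut each odd cycle into one three-vertex path and some edges. This partitions $R$ into, say, $e$ edges and $f$ three-vertex paths. With $k=|H|+e$, the inequality $|H|\le|I|$ gives
$$2k+3f\le n.$$

*Counting.* For each vertex of $\Gamma(\mathcal S)$, fix a position with that stance, and let $S$ be its set of conclusions. Group the vertices by the intersection $S_0$ of $S$ with the union of the three-vertex paths. Such a path has five independent subsets, so there are at most $5^f$ groups.

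Within one group, we apply Lemma 3 with $q=2$, with $O=\mathrm{Pos}(N(S_0))$, and with the following $k$ coordinates.

- For each edge $uv$ of the partition, the two sets are $\mathrm{Pos}(N(\{u\}))$ and $\mathrm{Pos}(N(\{v\}))$. We use the first if $u\in S$ and the second if $v\in S$.
- For each $v\in H$, the two sets are $\mathrm{Pos}(N(\{v\}))$ and $\mathrm{Pos}(\{v\})$. We use the first if $v\in S$ and the second if $v\in N(S\cap I)$.

As $S$ is independent, at most one set is used at each coordinate. Since $N(S\cap I)\subseteq H$, equation (2) shows that the stance is the union of $O$ and the sets used. So each group has $O(3^k/\sqrt{k+1})$ members, and $\Gamma(\mathcal S)$ has $O(5^f3^k/\sqrt{k+1})$ vertices.

Put $d=n-2k$, so that $d\ge3f$. Then
$$5^f3^k\le5^{d/3}\,3^{(n-d)/2}=3^{n/2}\,(25/27)^{d/6}.$$
If $d\le n/2$, then $k\ge n/4$, and the number of vertices is $O(3^{n/2}/\sqrt n)$. If $d>n/2$, it is $O(3^{n/2}(25/27)^{n/12})$, which is smaller. Proposition 4 completes the proof. ∎

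**Proof of Proposition 7.** For $r\ge2$, the framework $\mathcal U(b,r)$ has $rb+1$ sentences and at most $rb2^b$ arguments. Take $r=\lfloor(n-1)/b\rfloor$.

For (1), fix $b$ with $W_1(b)^{1/b}>2-\varepsilon$ and apply Lemma 4.

For (4), take $b=\lfloor\log_2n\rfloor$. There are then at most $n^2$ arguments, and Lemma 4 gives
$$\mathrm{sat}(\mathcal U(b,r))\ge\Big(\frac{2^b}{b+1}\Big)^r-1=2^{\,n-O(n\log\log n/\log n)}.$$

For (2) and (3), fix $b$ with $W_2(b)^{1/(2b+2)}>\sqrt3-\varepsilon$. Apply Lemma 5 with $r=\lfloor(n-2)/(2b+2)\rfloor$. ∎

**Proof of Proposition 8.** The complete extensions have the least element $\emptyset^*$. By Lemma 1, two complete extensions $E$ and $F$ either attack each other or have the join $(E\cup F)^*$. Again by Lemma 1, a complete extension that attacks $(E\cup F)^*$ attacks $E$ or $F$. So the complete extensions form a domain, and Proposition 3 gives the first statement.

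For the second, take the attack graph of $\mathcal U(4,r)$, which has $13r$ arguments. By Lemma 4, its complete extensions are the positions of $\mathcal U(4,r)$. An order isomorphism onto them is a simulation, so at least $6^r-1$ minimal arguments are needed. ∎

**Proof of Proposition 9.** Treat the members of $A$ and of $Sent(A)$ as distinct variables. A set $S$ of variables satisfies the *clause* $X\Rightarrow Y$ if $X\not\subseteq S$ or $Y\cap S\ne\emptyset$. Consider the following clauses, all with non-empty left-hand sides:

1. $\{a\}\Rightarrow\{s\}$, for $a\in A$ and $s\in Sent(a)$;
2. $\{s\}\Rightarrow\{a\in A:s\in Sent(a)\}$, for $s\in Sent(A)$;
3. $\{a,b\}\Rightarrow\emptyset$, whenever $a$ attacks $b$;
4. $\{a\}\Rightarrow\{c\in A:c\text{ attacks }b\}$, whenever $b$ attacks $a$;
5. $Prem(a)\Rightarrow\{a\}\cup\{u\in Sent(A):u\text{ undercuts }a\}$, for $a\in A$.

The first two kinds say that $S=E\cup Sent(E)$ for $E=S\cap A$. The next two say that $E$ is admissible. The last is the closure condition of strong coherence. The satisfying sets are thus order-isomorphic to the strongly coherent extensions.

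The new SBAF has one sentence for each variable. For each clause $\gamma=(X\Rightarrow Y)$, choose $x_\gamma\in X$ and add a fresh sentence $f_\gamma$ with $f_\gamma\perp x_\gamma$. The arguments are:

- the minimal arguments for all these sentences;
- $r_\gamma=\langle X,f_\gamma\rangle$, undercut by the members of $Y$;
- $r'_\gamma=\langle\{f_\gamma\},x_\gamma\rangle$, which is not undercut.

This framework is strongly saturated and can be computed in polynomial time.

Both $r_\gamma$ and $r'_\gamma$ attack themselves, so a strongly coherent extension contains neither. It does not contain $m_{f_\gamma}$ either, since that would force $r'_\gamma$. It therefore has the form $\{m_x:x\in S\}$ for a set $S$ of variables.

Every set of this form is admissible by Lemma 2(2). The arguments outside it that it supports are exactly the $r_\gamma$ with $X\subseteq S$. It is thus strongly coherent iff each of these is undercut by a member of $S$, that is, iff $S$ satisfies all clauses. This gives the required order isomorphism. ∎
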